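# Bounded Worst-Case Regret in Tabular Quantum Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum access to the environment is known to reduce the worst-case regret of episodic reinforcement learning (RL) from $\sqrt T$ to $\mathrm{poly}(\log T)$, where $T$ is the number of episodes. We show that for tabular Markov decision processes (MDPs) the dependence on $T$ can be removed altogether. For $S$ states, $A$ actions and horizon $H$, we give an algorithm whose expected regret, summed over infinitely many episodes, is $O(S^2AH^2\log^4(SAH))$. The algorithm also has a corresponding high-probability guarantee. It uses coherent rollouts of Markov policies and their inverses, and needs neither a generative model nor an assumption on the suboptimality gaps. Up to logarithms of $SAH$, this improves the tabular bound of Zhong, Hu, Xue, Li and Wang by a factor of $H\log T$. The main ingredients are a model estimator that recovers from its own failures and a sparse-recovery step whose cost telescopes over all accuracy scales.

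## 1 Introduction

An online RL agent has to learn about its environment while being charged for every suboptimal policy that it runs. The total charge is the *regret*. For a classical agent in a tabular MDP, the worst-case regret after $T$ episodes grows as $\sqrt T$ (Jaksch et al., 2010; Azar et al., 2017).

Quantum mean estimation changes this rate. Zhong et al. (2024) formulated online exploration in quantum-accessible environments and proved the tabular bound
$$O\big(S^2AH^3\log T\cdot\log(S^2AH\log(T)/\delta)\big)$$
with probability $1-\delta$. Bounds in related access models also grow with $\log T$ (Ganguly et al., 2023; Ambainis et al., 2025). For quantum bandits in which each query goes to one classically chosen arm, expected regret $\Omega(\log T)$ is unavoidable (Liu et al., 2026; Hu et al., 2026). The framework of Zhong et al., however, also allows stochastic policies to be evaluated coherently. This leads to the following question:

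> *Must the worst-case regret of tabular quantum RL grow with the number of episodes at all?*

**Contributions.** We show that it need not.

- We give an algorithm whose regret over infinitely many episodes is $O(S^2AH^2\log^3(SAH)\log(SAH/\delta))$, both in expectation and with probability $1-\delta$ (Theorem 5.1).
- The factor $S^2$ arises only in a warm start of polynomial length (Theorem 4.1). All later episodes together cost $\tilde O(SAH^2)$.

To our knowledge, this is the first worst-case regret bound for quantum RL that is independent of $T$.

**Challenges and Technical Overview.** There are three obstacles.

- Any permanent mistake of positive probability makes the expected regret infinite, so no action can be discarded for good.
- There are infinitely many estimates. Driving their failure probabilities to zero would make each successive accuracy scale more expensive.
- The gaps can occupy $SAH$ different scales. Paying the full learning cost at each of them would lose a factor of $SAH$.

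We address them as follows.

- Exploring with probability $w$ adds regret proportional to $w$, but slows quantum estimation only by a factor $1/\sqrt w$. At accuracy $\varepsilon$ we spend about $1/\varepsilon$ episodes and give an action of gap $\Delta$ probability at most about $(\varepsilon/\Delta)^{3/2}$. Its cost is $\min\{\Delta/\varepsilon,\sqrt{\varepsilon/\Delta}\}$, which is summable over dyadic $\varepsilon$.
- We use the same confidence parameter in every phase. The estimation error obeys a contracting recursion, so the effect of a failure decays geometrically.
- Once the model is accurate, the remaining problem is nearly linear. We solve it by logarithmic-barrier steps with $\ell_1$-minimal loss estimates. The regret of these steps is bounded by the decrease of one bounded potential.

## 2 Preliminaries

**Episodic Markov Decision Processes.** There are $H$ steps, $S$ states per step, $A\ge2$ actions and a fixed initial state $s_1$. We regard the step as part of the state, so there are $D=SAH$ pairs $x=(s,a)$. Step $H$ leads to a terminal state of value zero. The kernel $P(\cdot\mid x)$ is unknown. As in Zhong et al. (2024), the rewards $R(x)\in[0,1]$ are known.

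All policies are Markov and may be stochastic. Let $V^\pi$ and $V^*$ be the value functions, and let $q^\pi(x)$ be the probability that $\pi$ visits $x$. With $\Delta(x)=V^*(s)-R(x)-PV^*(x)\in[0,H]$, we have
$$\operatorname{gap}(\pi):=V^*(s_1)-V^\pi(s_1)=\langle q^\pi,\Delta\rangle,\qquad \mathrm{Regret}(T)=\sum_{t=1}^T\operatorname{gap}(\pi^t).$$
We allow $T=\infty$.

**Occupancy Measures.** Our estimated kernels $\hat P$ may be substochastic, in which case the missing mass ends the episode. The occupancy measures $\hat q^\pi$ under $\hat P$ form a polytope. A point $q$ of this polytope is realized by the policy $\pi(a\mid s)\propto q(s,a)$.

Let $e(x)=\|\hat P(\cdot\mid x)-P(\cdot\mid x)\|_1$, and let $\pi'$ be obtained from $\pi$ by redirecting the pairs in a set $Y$ to other actions. Then
$$\|q^\pi-\hat q^\pi\|_1\le H\langle q^\pi,e\rangle,\qquad \|q^\pi-q^{\pi'}\|_1\le 2H\sum_{x\in Y}q^\pi(x).\tag{1}$$
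The first bound follows by telescoping the flow equations. The second follows by coupling the two policies until the first visit to $Y$.

We measure errors in the seminorm $\|f\|_\pi=\big(\sum_xq^\pi(x)|f(x)|^{3/2}\big)^{2/3}$. Hölder's inequality gives
$$\langle m,|f|\rangle\le\|m\|_1^{1/3}\|f\|_\pi\qquad\text{whenever }0\le m\le q^\pi.\tag{2}$$
Products, quotients and powers of vectors are taken entrywise.

## 3 Quantum Reinforcement Learning

### 3.1 Quantum Estimation Subroutines

A probability oracle for a distribution $p$ is a unitary that maps $|0\rangle$ to $\sum_\tau\sqrt{p(\tau)}\,|\tau\rangle$. A *query* applies this unitary or its inverse, possibly controlled. The only quantum result we import is the following one, which builds on Kothari and O'Donnell (2023) and Cornelissen et al. (2022).

**Lemma 3.1** (Multivariate mean estimation, rephrased from Theorem I.2 of Tang, 2025). *Let $X$ be a known $\mathbb R^n$-valued function of $\tau$, and let $\sigma,\nu>0$ and $\delta\in(0,1/2]$. There is an algorithm that makes $O(\lceil\sigma/\nu\rceil\log(n/\delta))$ queries and outputs a vector $y$. If $\mathbb E\|X\|_2^2\le\sigma^2$, then $\|y-\mathbb EX\|_\infty\le\nu$ with probability at least $1-\delta$.*

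Appendix A derives a version for amplitudes with a polynomial error tail. The rate is familiar from pure-state tomography (van Apeldoorn et al., 2023).

**Lemma 3.2** (Amplitude estimation). *Let $E_1,\dots,E_n$ be known events, and let $\nu\in(0,1]$ and $\delta\in(0,1/2]$. With $O(\sqrt n\,\nu^{-1}\log(n/\delta))$ queries one can compute $v\in\mathbb R_{\ge0}^n$ such that*
$$\Pr\Big[\max_i\big|v_i-\sqrt{p(E_i)}\big|>t\nu\Big]\le\delta\,t^{-100}\qquad\text{for all }t\ge1.$$

To turn amplitudes into distributions, we use the elementary bound
$$\Big\|\frac v{\|v\|_2}-\frac{v^*}{\|v^*\|_2}\Big\|_2\le\frac{2\|v-v^*\|_2}{\|v^*\|_2}.\tag{3}$$

### 3.2 Quantum-Accessible Environments and Exploration

The environment provides transition oracles $|x\rangle|0\rangle\mapsto|x\rangle\sum_{s'}\sqrt{P(s'\mid x)}\,|s'\rangle$. A policy is evaluated by $|s\rangle|0\rangle\mapsto|s\rangle\sum_a\sqrt{\pi(a\mid s)}\,|a\rangle$. Calling each once per step, starting from $s_1$, gives the *rollout* of $\pi$, which is a probability oracle for its trajectory distribution.

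In episode $t$ the agent chooses $\pi^t$ from its classical data, makes one query to the rollout of $\pi^t$, and is charged $\operatorname{gap}(\pi^t)$. Inverse and controlled queries are charged in full. The charge depends on the policy and not on the current contents of the agent's registers.

This is how Zhong et al. (2024, Section 5 and Appendix C) run and charge mean estimation on rollouts. Their tabular algorithm instead accumulates queries to individual transition oracles for later use, which we do not need.

## 4 Warmup: Finding a Base Policy

We first find a policy of gap at most $\xi$. Let $\xi,\delta'\in(0,1/D]$ and $L=\log(1/\delta')$. Let $C_1$ be the absolute constant of Lemma B.1, and let $u_0$ be the largest power of two with $C_1HDu_0\le\xi/2$. Put
$$\mathcal T=\{1,\tfrac12,\dots,u_0\},\qquad N=|\mathcal T|=O(\log(1/\xi)),\qquad m(n,u,\rho)=\min\{nu,\rho\sqrt{nu}\}.$$

**Optimistic planning.** Each pair $x$ has a confidence set $\{p:\|\sqrt p-\sqrt{p_x}\|_2\le2\rho_x\}$. Initially $p_x$ is uniform and $\rho_x=1$.

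**Selective updating.** Each round refines one group of pairs that accounts for a large share of the current uncertainty.

> **Algorithm 1: Warm Start.** Repeat the following round.
>
> 1. Find a deterministic policy $\pi$ and a kernel in the confidence sets that jointly maximize the value. Let $\Gamma$ be the difference between the largest and smallest values of $\pi$ over these sets. If $\Gamma\le\xi$, return $\pi$.
> 2. For $u=1,\frac12,\dots,u_0$, measure $O(L/u)$ rollouts of $\pi$. For $\rho\in\mathcal T$, let $I(u,\rho)$ contain the pairs with $\rho_x=\rho$ and empirical frequency at least $u/2$. Stop at the first $I=I(u,\rho)$ with $m(|I|,u,\rho)\ge\Gamma/(2C_1HN^2)$. If there is none, return $\pi$.
> 3. Apply Lemma 3.2 under $\pi$ to the events "$x$ is visited and followed by $s'$", for $x\in I$ and all $s'$, with accuracy $\rho\sqrt u/(4\sqrt S)$ and confidence $\delta'$. For $x\in I$, let $p_x$ be proportional to the squared estimates (uniform if they all vanish), and halve $\rho_x$.

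**Theorem 4.1.** *Algorithm 1 always stops within $\mathrm{poly}(D)\,NL\,\xi^{-3/2}$ episodes. With probability $1-O(DN^2\delta')$, it returns a policy of gap at most $\xi$ and has regret $O(S^2AH^2N^3L)$.*

*Proof.* See Appendix B. ∎

## 5 Results for Infinitely Many Episodes

Fix $\delta\in(0,1/2]$ and a sufficiently large absolute constant $C_0$. Set
$$\zeta=D^{-C_0},\qquad\omega=\zeta^{18},\qquad\gamma=\omega^2/D,\qquad\delta'=(\delta\gamma)^{120},\qquad L=\log(1/\delta').$$
Phase $k$ has accuracy $\varepsilon_k=2^{1-k}\gamma^4$ and exploration weight $w_k$, where $w_1=\varepsilon_1^4$ and $w_k=\zeta^{1/3}$ for $k\ge2$.

> **Algorithm 2: Bounded-Regret Quantum RL.** Obtain $b_0$ from Algorithm 1 with $\xi=\varepsilon_1^4$, and set $\hat\Delta_0=0$. For $k=1,2,\dots$:
>
> 1. $\hat P_k\leftarrow$ Estimate Model$(\hat\Delta_{k-1},b_{k-1},\varepsilon_k,w_k)$.
> 2. Compute the optimal value $\hat V_k$ of $\hat P_k$, the gaps $\hat\Delta_k(x)=\hat V_k(s)-R(x)-\hat P_k\hat V_k(x)$, and a greedy policy $g_k$.
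> 3. $b_k\leftarrow$ Refine Policy$(\hat P_k,\hat V_k,\hat\Delta_k,g_k,\varepsilon_k)$.

**Model estimation.** Each phase rebuilds the model from fresh data, one step at a time. The previous gap estimates serve only as prices for exploration.

> **Algorithm 3: Estimate Model$(\hat\Delta_{\rm old},b,\varepsilon,w)$.** For $h=1,\dots,H$ and each pair $x$ at step $h$:
>
> 1. Using the rows of $\hat P$ already built, find $\pi_x$ that maximizes $\hat q^\pi(x)$ subject to
> $$\sum_{y\text{ at steps}\le h}\hat q^\pi(y)\hat\Delta_{\rm old}(y)^{3/2}\le\varepsilon^{3/2}.$$
> 2. Let $\mu_x$ realize $(1-w)\hat q^b+w\hat q^{\pi_x}$ on steps $1,\dots,h$. Both $\pi_x$ and $\mu_x$ follow $b$ after step $h$.
> 3. Apply Lemma 3.2 under $\mu_x$ to the events "$x$ is visited and followed by $s'$", with accuracy $\varepsilon\sqrt w$ and confidence $\delta'/D$. Call the result $v$.
> 4. Set $\hat P(s'\mid x)=v(s')^2/\|v\|_2^2$ if $v(s')\ge\varepsilon^{7/8}\sqrt w$, and $\hat P(s'\mid x)=0$ otherwise.

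**Policy refinement.** Algorithm 3 loses polynomial factors in $D$. To pay for them, we give it a base policy whose gap is far below $\varepsilon$.

Call a pair *allowed* if $\hat\Delta(x)\le\varepsilon/\gamma$, and define the polytope
$$\mathcal Q=\big\{\hat q^\pi:\ \pi\text{ uses only allowed pairs},\ \langle\hat q^\pi,\hat\Delta^{3/2}\rangle\le(\varepsilon/\zeta)^{3/2}\big\}.$$
It contains $\hat q^g$. For $q\in\mathcal Q$, let $\pi[q]$ be the policy that realizes $q$ and follows $g$ at states where $q$ vanishes. Let $q^{(x)}$ attain $W(x)=\max_{q\in\mathcal Q}q(x)$, and put $\mathcal C=\{x:W(x)\ge\omega\}$.

We use the following barrier $F$ and the Bregman divergence $B$ of $-F$:
$$F(q)=\sum_x\log\Big(1+\frac{q(x)}\gamma\Big),\qquad B(q',q)=\sum_x\psi\Big(\frac{q'(x)-q(x)}{q(x)+\gamma}\Big),\qquad\psi(t)=t-\log(1+t).$$

> **Algorithm 4: Refine Policy$(\hat P,\hat V,\hat\Delta,g,\varepsilon)$.** Put $J=\lceil5\log_2(1/\zeta)\rceil$, $\eta_j=2^j\zeta^2/\varepsilon$ and $\nu_j=1/(64J\eta_j)$. Let $q_0$ maximize $F$ on $\mathcal Q$. For $j=1,\dots,J$:
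>
> 1. Put $q=q_{j-1}$, $p=q+\gamma$ and $\mu=(1-\omega)q+\frac\omega D\sum_xq^{(x)}$. Let $\Lambda$ be the orthogonal projection onto $\operatorname{span}\{(q'-q)/p:q'\in\mathcal Q\}$.
> 2. For a trajectory, set $X(x)=\frac{p(x)}{\mu(x)}\big(\hat V(s)-R(x)-\hat V(s')\big)$ if $x\in\mathcal C$ is visited and followed by $s'$. Set all other entries to zero.
> 3. Estimate $\mathbb E[\Lambda X]$ under $\pi[\mu]$ by Lemma 3.1, with $\sigma^2=40H^2$, accuracy $\nu_j/2$ and confidence $\delta'$. Call the result $y$.
> 4. Let $\hat f$ minimize $\|f\|_1$ subject to $\|\Lambda f-y\|_\infty\le\nu_j$. Take $\hat f=0$ if this is infeasible.
> 5. Let $q_j$ minimize $\eta_j\langle q',\hat f/p\rangle+B(q',q)$ over $q'\in\mathcal Q$.
>
> Return $\pi[q_J]$, with every pair satisfying $q_J(x)<\zeta$ redirected to the greedy action.

Our main result is the following.

**Theorem 5.1.** *For every tabular MDP and every $\delta\in(0,1/2]$, Algorithm 2 satisfies*
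$$\mathrm{Regret}(\infty)=O\big(S^2AH^2\log^3(SAH)\log(SAH/\delta)\big),$$
*both in expectation and with probability at least $1-\delta$. In the same two senses, the regret after the warm start is $O\big(SAH^2\log^3(SAH)\log(SAH/\delta)\big)$. In particular, the choice $\delta=1/2$ gives*
$$\sup_T\ \mathbb E[\mathrm{Regret}(T)]=O\big(S^2AH^2\log^4(SAH)\big).$$

*Proof.* The full proof is in Appendix C, and we outline it here. Lemmas C.1 and C.2 show that the error of $\hat\Delta_k$, in units of $\varepsilon_k$, has moments bounded uniformly in $k$. Hence the phases in which no gap is within a polynomial factor of $\varepsilon_k$ have negligible total regret. Only $O(D\log D)$ phases remain. By Lemma C.3, each costs $\tilde O(H)(1+\Phi_k)$, where the numbers $\Phi_k$ are potential differences that sum to $O(D\log^2D)$. ∎

## 6 Related Works

- **Online quantum RL.** The closest work is Zhong et al. (2024), whose tabular theorem we improve. Ganguly et al. (2023) independently obtained logarithmic regret with classical trajectories supplemented by quantum information about each transition. Ambainis et al. (2025) improve the dependence on $S$ and $A$ by allowing phases of free access to a generative model. All of these bounds grow with $T$.
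- **Generative models.** Wang et al. (2021), Luo et al. (2025) and Doriguello (2026) bound the number of queries needed for planning, where exploration is not charged.
- **Techniques.** The different scaling of probabilities and amplitudes is the principle behind interaction-free measurement (Kwiat et al., 1995). Our count of relevant scales is inspired by analyses of the central path (Vavasis and Ye, 1996; Monteiro and Tsuchiya, 2008). Step 4 of Algorithm 4 is the Dantzig selector (Candès and Tao, 2007), and Step 5 is a Bregman proximal step (Chen and Teboulle, 1993). Stepwise exploration with rare transitions removed appears in Qiao et al. (2022). Our total-variance bounds follow Azar et al. (2017).

**Comparison with lower bounds for quantum bandits.** Wan et al. (2023) proved logarithmic regret for quantum bandits. Liu et al. (2026) and Hu et al. (2026) proved matching lower bounds on the expected regret, and the former also use estimator tails in their upper bound. These lower bounds assume that every query addresses one classically selected arm, which corresponds to using only deterministic policies. They therefore do not conflict with Theorem 5.1, whose algorithm relies on coherent evaluation of stochastic policies.

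## 7 Conclusion

We have shown that a tabular MDP can be learned from coherent rollouts with finite expected total regret, bounded uniformly over all instances. Two questions remain.

**Optimal dependence on $S$, $A$ and $H$.** We prove no matching lower bound, and we have not optimized the constants, which are large. A warm start with regret $\tilde O(SAH^2)$ would give that rate for the whole algorithm.

**Function approximation.** Our argument uses the fact that there are at most $SAH$ distinct gaps. It does not improve the known bounds for general linear mixture MDPs.

## Appendix A. Proof of Lemma 3.2

Put $\nu_j=2^j\nu/4$, and let $j_0$ be the least $j\ge0$ with $2\nu_j\ge1$. Start from $v=0$ and run the following stage for $j=j_0,\dots,0$.

Apply Lemma 3.1 to $X_i=\mathbf 1_{E_i}/(v_i+2\nu_j)$, with $\sigma^2=n$, accuracy $\nu_j/5$ and confidence $\delta2^{-100(j+2)}$. Given the output $y$, put $\hat p_i=(v_i+2\nu_j)\max\{y_i,0\}$. Replace $v_i$ by the point of $[v_i-3\nu_j,\,v_i+3\nu_j]$ nearest to $\sqrt{\hat p_i}$.

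Write $p_i=p(E_i)$, and suppose $|v_i-\sqrt{p_i}|\le2\nu_j$ for all $i$ before the stage. This holds for $j=j_0$. Then $\mathbb E\|X\|_2^2\le n$, and a successful estimate gives
$$|\hat p_i-p_i|\le(\sqrt{p_i}+4\nu_j)\nu_j/5\le\nu_j\max\{\sqrt{p_i},\nu_j\}.$$
Thus $|\sqrt{\hat p_i}-\sqrt{p_i}|\le\nu_j$. The clipping is inactive, and the hypothesis holds for the next stage.

If all stages of index at least $j$ succeed, the final error is at most $\nu_j+3\sum_{i<j}\nu_i\le2^j\nu$. For $j>j_0$ this bound holds surely. Hence, for $2^j\le t<2^{j+1}$, the error exceeds $t\nu$ with probability at most $\delta2^{-100(j+1)}\le\delta t^{-100}$.

The number of queries is $\sum_jO\big(\sqrt n\,\nu_j^{-1}(\log(n/\delta)+j)\big)=O(\sqrt n\,\nu^{-1}\log(n/\delta))$. ∎

## Appendix B. Proofs for the Warm Start

**Lemma B.1** (Width). *Suppose that $P$ lies in the confidence sets. Let $n_{u,\rho}$ count the pairs with $\rho_x=\rho$ and $u\le q^\pi(x)<2u$, and put $\bar m=\sum_{u,\rho\in\mathcal T}m(n_{u,\rho},u,\rho)$. Then $\Gamma\le C_1H(\bar m+Du_0)$ for an absolute constant $C_1\ge1$.*

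*Proof.* Since $\Gamma\le H$, we may assume $\bar m\le1$. Let $\tilde P$ lie in the confidence sets, and let $\tilde V$ be the value of $\pi$ under $\tilde P$. The Bellman equations give
$$|\tilde V(s_1)-V^\pi(s_1)|\le E:=\sum_xq^\pi(x)\,|(\tilde P-P)\tilde V(x)|.$$

Let $\sigma_x^2$ be the variance of $\tilde V$ under $P(\cdot\mid x)$. Apply the identity $\tilde p-p=2\sqrt p(\sqrt{\tilde p}-\sqrt p)+(\sqrt{\tilde p}-\sqrt p)^2$ to the centered function $\tilde V-P\tilde V(x)$. This yields
$$|(\tilde P-P)\tilde V(x)|\le8\sigma_x\rho_x+16H\rho_x^2\le24H\rho_x.$$
On the pairs played by $\pi$ we have $\tilde V(s)=R(x)+\tilde P\tilde V(x)$. Therefore
$$\sum_xq^\pi(x)\sigma_x^2\le\sum_xq^\pi(x)\big(\tilde V(s)^2-(P\tilde V(x))^2\big)\le2H(H+E).$$

Consider a class $(u,\rho)$ of size $n$, and write $m=m(n,u,\rho)\le1$.

- If $m=nu$, the class contributes at most $48Hm$ to $E$.
- If $m=\rho\sqrt{nu}$, Cauchy–Schwarz bounds its contribution by $16m\sqrt{H(H+E)}+32Hm$.

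Pairs in no class have $q^\pi(x)\rho_x\le u_0$. Summing, we get $E\le O(H)(\bar m+Du_0)+16\bar m\sqrt{HE}$. The last term is at most $E/2+128H\bar m$, so $E=O(H)(\bar m+Du_0)$. Applying this to the two kernels that define $\Gamma$ proves the lemma. ∎

*Proof of Theorem 4.1.* Each radius is halved at most $N$ times. Hence $\sum|I|\le DN$ over all rounds, and there are at most $DN+1$ rounds. A round that selects $I=I(u,\rho)$ uses
$$O\Big(\frac Lu+\frac{LS\sqrt{|I|}}{\rho\sqrt u}\Big)\tag{4}$$
episodes, and the last round uses $O(L/u_0)$. This proves the bound on the length.

By Chernoff's inequality, each sample in Step 2 has the following property with probability $1-\delta'$. Every pair with $q^\pi(x)\ge u$ has frequency at least $u/2$, and no pair with $q^\pi(x)<u/4$ does. With probability $1-O(DN^2\delta')$, all samples have this property and all estimates in Step 3 meet their accuracy. Assume this event.

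By (3), an update gives $\|\sqrt{p_x}-\sqrt{P(\cdot\mid x)}\|_2\le\rho$. The confidence sets therefore remain valid, and $\operatorname{gap}(\pi)\le\Gamma$ in every round.

If $\Gamma>\xi$, Lemma B.1 gives a class with $m(n_{u,\rho},u,\rho)\ge\Gamma/(2C_1HN^2)$. This class is contained in $I(u,\rho)$, so Step 2 selects some set. Thus the returned policy has gap at most $\xi$.

For the selected set, $\Gamma\le2C_1HN^2\min\{|I|u,\rho\sqrt{|I|u}\}$. Multiplying by (4) bounds the regret of the round by $O(HN^2LS|I|)$. Summing over rounds gives $O(HSDN^3L)$. ∎

## Appendix C. Proofs for the Main Result

In this appendix, $a\lesssim b$ means $a\le D^cb$ for an absolute constant $c$ that does not depend on $C_0$. Only finitely many such constants occur. We choose $C_0$ last, so that every factor $D^c$, and every fixed power of $\log(1/\gamma)$ that occurs, is at most $\zeta^{-1/10}$. Constants in $O(\cdot)$ may depend on $C_0$.

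### C.1 Model Estimation

For one run of Algorithm 3, let $\lambda\ge1$ be the least number such that all amplitude errors are at most $\lambda\varepsilon\sqrt w$. Conditionally on the past, Lemma 3.2 and a union bound give
$$\Pr[\lambda>t]\le\delta't^{-100}\qquad(t\ge1).\tag{5}$$
Call the run *regular* if $\lambda\le\varepsilon^{-1/8}/(20D)$. Every run uses $\lesssim L/(\varepsilon\sqrt w)$ episodes.

**Lemma C.1** (Estimate Model). *Suppose that $\varepsilon\le\gamma^4$, and that $\hat\Delta_{\rm old}$ takes values in $[0,H]$ and vanishes at some action of every state.*

*(a) There is an absolute constant $c_1$ such that, in every run and for every policy $\pi$,*
$$\|e\|_\pi\le D^{-10}\|\hat\Delta_{\rm old}\|_\pi+D^{c_1}\lambda^8\varepsilon.$$

*(b) In a regular run, every pair $x$ at step $h$ satisfies*
$$\operatorname{gap}(\mu_x)\lesssim\operatorname{gap}(b)+w\operatorname{gap}(\pi_x)+w\varepsilon^{7/4},\qquad\sum_{y\text{ at steps}\le h}q^{\pi_x}(y)\hat\Delta_{\rm old}(y)^{3/2}\lesssim\varepsilon^{3/2}.$$

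*Proof.* In an irregular run, $\|e\|_\pi\le2H\lesssim\lambda^8\varepsilon$, so (a) holds. Assume from now on that the run is regular.

**Step 1: individual rows.** Let $P_\circ$ be the true kernel with the entries discarded in Step 4 set to zero. Its occupancy measures satisfy $q_\circ^\pi\le q^\pi$. Put $m(x)=q^{\mu_x}(x)$, so that the true amplitudes in row $x$ are $v^*=\sqrt{m(x)P(\cdot\mid x)}$.

If $s'$ is retained, then $|v(s')-v^*(s')|\le v(s')/(20H)$ and $\|v-v^*\|_2\le\|v\|_2/(20H)$. Hence $\hat P(s'\mid x)$ and $P(s'\mid x)$ agree within a factor $2^{1/H}$. Multiplying along trajectories gives
$$\tfrac12q_\circ^\pi\le\hat q^\pi\le2q_\circ^\pi\qquad\text{for every }\pi.\tag{6}$$

Write $e=e_1+e_2$, where $e_1$ is the error on the retained entries and $e_2$ is the true mass of the discarded ones. For unit vectors, $\|a^2-a'^2\|_1\le2\|a-a'\|_2$. Also, a discarded entry has $v^*(s')\le2\varepsilon^{7/8}\sqrt w$. These two facts and (3) give
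$$m(x)e_1(x)^2\le16S\lambda^2\varepsilon^2w,\qquad m(x)e_2(x)\le4S\varepsilon^{7/4}w.\tag{7}$$
By considering the first discarded transition on a trajectory, we also have
$$\sum_{y\text{ at steps}\le h}\big(q^\pi(y)-q_\circ^\pi(y)\big)\le H\sum_{y\text{ at steps}<h}q_\circ^\pi(y)e_2(y).\tag{8}$$

**Step 2: part (a).** Fix $\pi$, and put $t=\varepsilon+\|\hat\Delta_{\rm old}\|_\pi$ and $\Theta=2(t/\varepsilon)^{3/2}$. Mix $\hat q^\pi$, with weight $1/\Theta$, with the occupancy measure of a policy on which $\hat\Delta_{\rm old}$ vanishes. By (6), this mixture is feasible for every program in Step 1 of Algorithm 3. Hence $\hat q^{\pi_x}(x)\ge\hat q^\pi(x)/\Theta$, and (6) gives
$$q_\circ^\pi(x)\le4\Theta\,m(x)/w.$$

Since $q_\circ^\pi\le1$, we have $q_\circ^\pi e_1^{3/2}\le(q_\circ^\pi e_1^2)^{3/4}$. So (7) and (8) imply
$$\|e\|_\pi^{3/2}\lesssim\sum_x\big(q_\circ^\pi(x)e_1(x)^2\big)^{3/4}+\langle q_\circ^\pi,e_2\rangle\lesssim\Theta^{3/4}(\lambda\varepsilon)^{3/2}+\Theta\varepsilon^{7/4}.$$
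That is, $\|e\|_\pi\lesssim(\lambda^4\varepsilon)^{1/4}t^{3/4}+\varepsilon^{1/6}t$. Including the hidden factor, the second term is at most $D^{-10}t/2$. By Young's inequality, the first is at most $D^{-10}t/2+D^c\lambda^4\varepsilon$. This proves (a).

**Step 3: part (b).** Let $y$ be a pair at a step before $h$. The policy $\pi_x$ is feasible for the program of $y$, so $\hat q^{\pi_x}(y)\le\hat q^{\pi_y}(y)$. By (6),
$$q_\circ^{\mu_x}(y)\le4m(y),\qquad q_\circ^{\pi_x}(y)\le4m(y)/w.$$
By (7), the quantity in (8) is therefore $\lesssim w\varepsilon^{7/4}$ for $\mu_x$ and $\lesssim\varepsilon^{7/4}$ for $\pi_x$. The latter bound, (6) and the constraint on $\pi_x$ give the second claim.

Any policy $\pi$ that follows $b$ after step $h$ has $\operatorname{gap}(\pi)=\langle q^\pi,f\rangle$. Here $f\in[0,2H]$ equals $\Delta$ before step $h$, equals $\Delta+P(V^*-V^b)$ at step $h$, and vanishes afterwards. By (6),
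$$\langle q_\circ^{\mu_x},f\rangle\le2\langle(1-w)\hat q^b+w\hat q^{\pi_x},f\rangle\le4\operatorname{gap}(b)+4w\operatorname{gap}(\pi_x).$$
Adding $2H$ times the quantity in (8) gives the first claim. ∎

### C.2 Recovery from Failures

In phase $k$, put $U=\hat V_k-V^*$ and
$$z_k(x)=He(x)+|U(s)|+P|U|(x).$$
Since $\hat\Delta_k(x)-\Delta(x)=U(s)-PU(x)-(\hat P_k-P)\hat V_k(x)$, we have $|\hat\Delta_k-\Delta|\le z_k$. Let $\lambda_k$ be the value of $\lambda$ in phase $k$.

**Lemma C.2** (Contraction). *For an absolute constant $c_2$, define $K_0=0$ and $K_k=K_{k-1}/4+D^{c_2}\lambda_k^8$. Then, for every outcome, every $k\ge1$ and every $\pi$,*
$$\|z_k\|_\pi\le\tfrac12\|\Delta\|_\pi+K_k\varepsilon_k,\qquad\|\Delta\|_\pi\le2\|\min\{\Delta,\hat\Delta_k\}\|_\pi+2K_k\varepsilon_k.\tag{9}$$
*Moreover, $\mathbb EK_k^3\lesssim1$ and $\Pr[K_k>2D^{c_2}]\le2\delta'$.*

*Proof.* Let $g=g_k$, and let $\pi^*$ be a policy that is optimal at every state. Let $\pi\circ_h\pi'$ follow $\pi$ for $h$ steps and $\pi'$ afterwards.

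Unroll the Bellman equations along $g$ for an upper bound on $U$, and along $\pi^*$ for a lower bound. For $s$ at step $h$ this gives
$$|U(s)|\le H\,\mathbb E_g\Big[\sum_{i\ge h}e(x_i)\,\Big|\,s_h=s\Big]+H\,\mathbb E_{\pi^*}\Big[\sum_{i\ge h}e(x_i)\,\Big|\,s_h=s\Big].$$
The inequalities of Jensen and Minkowski then yield
$$\|z_k\|_\pi\le5H^3\max_{0\le h\le H}\max\big\{\|e\|_{\pi\circ_hg},\ \|e\|_{\pi\circ_h\pi^*}\big\}.\tag{10}$$

By induction, $\|\hat\Delta_{k-1}\|_{\pi'}\le\frac32\|\Delta\|_{\pi'}+2K_{k-1}\varepsilon_k$ for all $\pi'$. For $k=1$ this is trivial.

Fix $\pi$, and put $Y=\max_h\|\Delta\|_{\pi\circ_hg}$. Apply (10) to $\pi'=\pi\circ_hg$. Switching $\pi'$ to $g$ gives another policy of the same form, and switching it to $\pi^*$ cannot increase the seminorm of $\Delta$. So every policy on the right side of (10) has $\|\Delta\|\le Y$. Lemma C.1(a) and $10H^3D^{-10}\le1/8$ now give
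$$\|z_k\|_{\pi'}\le Y/8+\kappa\varepsilon_k,\qquad\kappa=K_{k-1}/8+5H^3D^{c_1}\lambda_k^8.$$

On greedy pairs $\hat\Delta_k=0$, so $\Delta\le z_k$ there. Hence $\|\Delta\|_{\pi'}\le\|\Delta\|_\pi+\|z_k\|_{\pi'}$, and maximizing over $h$ gives $Y\le\frac87(\|\Delta\|_\pi+\kappa\varepsilon_k)$. Taking $h=H$, we obtain $\|z_k\|_\pi\le\frac17\|\Delta\|_\pi+\frac87\kappa\varepsilon_k$. This is the first inequality of (9). The second follows from it and $\Delta\le\min\{\Delta,\hat\Delta_k\}+z_k$.

Finally, $K_k=D^{c_2}\sum_{0\le i<k}4^{-i}\lambda_{k-i}^8$. By (5), $\mathbb E\lambda_j^{24}\le2$, so Minkowski's inequality bounds the third moment. If $K_k>2D^{c_2}$, then $\lambda_{k-i}^8>2^i$ for some $i$. By (5), this has probability at most $2\delta'$. ∎

### C.3 Policy Refinement

Define the potential and its differences by
$$\Psi(t)=\max\{F(q^\pi):\|\Delta\|_\pi\le t\},\qquad\Phi_k=\Psi(\varepsilon_k/\zeta^2)-\Psi(\zeta^4\varepsilon_k).$$
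The function $\Psi$ is deterministic and nondecreasing, with values in $[0,D\log(1+1/\gamma)]$. For $i=\lceil6\log_2(1/\zeta)\rceil$ we have $\Phi_k\le\Psi(\varepsilon_k/\zeta^2)-\Psi(\varepsilon_{k+i}/\zeta^2)$. Telescoping gives
$$\sum_k\Phi_k=O(D\log^2D).\tag{11}$$

Call phase $k$ *good* if $K_k\le2D^{c_2}$ and all $J$ estimates in Algorithm 4 meet their accuracy.

**Lemma C.3** (Refine Policy). *Phase $k$ is good with probability at least $1-(J+2)\delta'$. In a good phase:*

*(a) Algorithm 4 has regret $O(HJL(1+\Phi_k))$.*

*(b) $\operatorname{gap}(b_k)\lesssim\zeta^{1/3}\varepsilon_k$, and $\min\{\Delta(x),\hat\Delta_k(x)\}\le\varepsilon_k$ whenever $b_k(a\mid s)>0$.*

*Proof.* We drop the index $k$. Put $M=\zeta^{-13}\varepsilon$, $\beta=\zeta^4\varepsilon$ and $\ell=\Delta\mathbf 1_{\mathcal C}$. Steps 1 to 3 assume only $K\le2D^{c_2}$.

**Step 1: a linear surrogate.** If $\pi$ uses only allowed pairs, then (9) gives $\|z\|_\pi\lesssim\varepsilon/\gamma$. By (1),
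$$\|q^\pi-\hat q^\pi\|_1\lesssim\varepsilon/\gamma\le\gamma^3.\tag{12}$$
For $q\in\mathcal Q$ it follows that $\|\hat\Delta\|_{\pi[q]}^{3/2}\lesssim(\varepsilon/\zeta)^{3/2}+\gamma^3(\varepsilon/\gamma)^{3/2}$. Applying (9) again gives
$$\|\Delta+z\|_{\pi[q]}\lesssim\varepsilon/\zeta.\tag{13}$$

If $x\in\mathcal C$, then $\pi[q^{(x)}]$ visits $x$ with probability at least $W(x)/2\ge\omega/2$. So (13) gives $\Delta(x)+z(x)\lesssim M$. If $x\notin\mathcal C$, then every $\pi[q]$ visits $x$ with probability at most $2\omega$. Using (12) on $\mathcal C$ and (2) outside it, we obtain
$$|\operatorname{gap}(\pi[q])-\langle q,\ell\rangle|\lesssim\gamma^3M+\omega^{1/3}\varepsilon/\zeta\lesssim\zeta^5\varepsilon\qquad(q\in\mathcal Q).\tag{14}$$

**Step 2: the measured vector.** Consider an iteration, with its $q,p,\mu,\Lambda$ and $X$. Define
$$\theta(x)=\mathbf 1_{\mathcal C}(x)\big(\hat V(s)-R(x)-P\hat V(x)\big)=\ell(x)+\mathbf 1_{\mathcal C}(x)\big(U(s)-PU(x)\big).$$
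On $\mathcal C$ we have $p\le2\mu$ and $|\theta|\lesssim M$. Thus (12) gives $\|\mathbb EX-p\theta\|_1\lesssim\gamma^3M$.

Put $U_\circ=U\mathbf 1\{|U|\le M\}$ and $\varphi(x)=U_\circ(s)-\hat PU_\circ(x)$. The flow equations give $\langle q',\varphi\rangle=U_\circ(s_1)$ for all $q'\in\mathcal Q$, so $\Lambda(p\varphi)=0$. We now bound $p|\theta-\ell-\varphi|$.

- For $x\notin\mathcal C$, it is at most $2\omega\cdot2M=4\zeta^5\varepsilon$.
- For $x\in\mathcal C$, put $\pi=\pi[q^{(x)}]$. Then $p(x)\le4q^\pi(x)$. Also $|U-U_\circ|\le|U|^{3/2}/\sqrt M$. By (13), the term is at most
$$4q^\pi(x)\Big(\frac{|U(s)|^{3/2}+P(|U|^{3/2})(x)}{\sqrt M}+Me(x)\Big)\lesssim\frac{(\varepsilon/\zeta)^{3/2}}{\sqrt M}+\frac{M\varepsilon}\zeta\lesssim\zeta^5\varepsilon.$$

Since $\|\Lambda f\|_\infty\le\|f\|_1$ and $\eta_J\le2/(\zeta^3\varepsilon)$, we conclude that
$$\|\mathbb E[\Lambda X]-\Lambda(p\ell)\|_\infty\le\beta\le\nu_j/2.\tag{15}$$

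For the second moment, sum the identity $(v-v')^2=v'^2-v^2+2v(v-v')$ along a trajectory of $\pi[\mu]$. Since $\hat V(s)-P\hat V(x)\le1+\Delta(x)+z(x)$, (2) and (13) give
$$\mathbb E\sum_h\big(\hat V(s_h)-\hat V(s_{h+1})\big)^2\le2H\langle q^{\pi[\mu]},1+\Delta+z\rangle\le4H^2.$$
Hence $\mathbb E\|\Lambda X\|_2^2\le4(2H+8H^2)\le40H^2$. So each estimate fails with conditional probability at most $\delta'$. Together with Lemma C.2, this proves the probability claim.

**Step 3: a comparator.** Let $\bar\pi$ attain $\Psi(\zeta^4\varepsilon)$. By (9), $\|\hat\Delta\|_{\bar\pi}\lesssim\varepsilon$, so $\bar\pi$ puts mass $\lesssim\gamma^{3/2}$ on pairs that are not allowed. Redirect these pairs to $g$, and let $u$ be the occupancy measure of the resulting policy under $\hat P$. By (1) and (12), $\|u-q^{\bar\pi}\|_1\lesssim\gamma^{3/2}$. Consequently,
$$\langle u,\hat\Delta^{3/2}\rangle\lesssim\varepsilon^{3/2}+\gamma^{3/2}(\varepsilon/\gamma)^{3/2}\lesssim\varepsilon^{3/2},\qquad\langle u,\ell\rangle\lesssim\zeta^4\varepsilon+\gamma^{3/2}M\lesssim\beta.$$
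In particular, $u\in\mathcal Q$.

The function $F$ is $\gamma^{-1}$-Lipschitz in $\ell_1$, so $F(u)\ge\Psi(\zeta^4\varepsilon)-1$. By (12) and (13), $F(q_0)\le\Psi(\varepsilon/\zeta^2)+1$. First-order optimality of $q_0$ now gives
$$B(u,q_0)\le F(q_0)-F(u)\le\Phi+2.\tag{16}$$

**Step 4: the error is controlled by the current loss.** Assume that the phase is good. By (15), $p\ell$ is feasible in Step 4 of Algorithm 4. Hence $\|\hat f\|_1\le\|p\ell\|_1\le\langle q,\ell\rangle+\beta$. The vector $d=\Lambda(\hat f-p\ell)$ therefore satisfies
$$\|d\|_\infty\le2\nu_j,\qquad\|d\|_2^2=\langle\hat f-p\ell,d\rangle\le4\nu_j(\langle q,\ell\rangle+\beta).$$

For $q'\in\mathcal Q$, the vector $(q'-q)/p$ lies in the range of $\Lambda$, so $\langle q'-q,\hat f/p-\ell\rangle=\langle(q'-q)/p,d\rangle$. For $t>-1$ and $|r|\le1/2$, Fenchel's inequality gives
$$tr\le\psi(t)-r-\log(1-r)\le\psi(t)+r^2.$$
Applying this entrywise with $r=\pm J\eta_jd(x)$ yields
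$$\eta_j|\langle q'-q,\hat f/p-\ell\rangle|\le\frac{B(q',q)}J+\frac{\eta_j}{16}\big(\langle q,\ell\rangle+\beta\big).\tag{17}$$

**Step 5: part (a).** Optimality of $q_j$ and the three-point identity for Bregman divergences give
$$\eta_j\langle q_j-u,\hat f/p\rangle\le B(u,q_{j-1})-B(u,q_j)-B(q_j,q_{j-1}).$$
Put $G_j=\eta_j\langle q_j,\ell\rangle$. Applying (17) with $q'=q_j$ and with $q'=u$, we get
$$G_j+B(u,q_j)\le\Big(1+\frac1J\Big)B(u,q_{j-1})+\frac{G_{j-1}}4+\eta_j\big(\langle u,\ell\rangle+\beta\big).$$
The last terms sum over $j$ to $\lesssim\zeta$. By (13) and (14), also $G_0\lesssim\zeta$. Multiply the inequality by $(1+1/J)^{-j}\in[1/3,1]$, sum over $j$, and use (16). This gives
$$\sum_{j=0}^JG_j=O(1+\Phi).\tag{18}$$

Iteration $j$ uses $O(HJL\eta_j)$ episodes. By (13) and (14), each has gap at most $\langle q_{j-1},\ell\rangle+2\beta$. Thus (18) proves (a).

**Step 6: part (b).** Since $\eta_J\ge1/(\zeta^3\varepsilon)$ and $\Phi\le D\log(1+1/\gamma)$, (18) gives $\langle q_J,\ell\rangle\le\zeta^2\varepsilon$. A pair with $q_J(x)\ge\zeta$ lies in $\mathcal C$, so it has $\Delta(x)\le\zeta\varepsilon$. Every other pair used by $b$ is greedy. This proves the claim about the support of $b$, and (9) then gives $\|\Delta\|_b\lesssim\varepsilon$.

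By (1) and (12), $\|q^b-q^{\pi[q_J]}\|_1\lesssim\zeta$. Apply (2) to the positive part of this difference and use (14). We obtain $\operatorname{gap}(b)\lesssim\zeta^2\varepsilon+\zeta^{1/3}\varepsilon$. ∎

### C.4 Proof of Theorem 5.1

Let *block $k$* consist of Algorithm 4 in phase $k$, together with Algorithm 3 in phase $k+1$ if that run is regular. We treat the warm start, the first run of Algorithm 3 and all irregular runs separately.

**A bound for every block.** Put
$$\alpha_k=\sum_{x:\Delta(x)>0}\min\Big\{\frac{\Delta(x)}{\varepsilon_k},\sqrt{\frac{\varepsilon_k}{\Delta(x)}}\Big\}.$$
Summing two geometric series for each pair gives $\sum_k\alpha_k\le6D$.

Suppose $\|\Delta\|_\pi\le t\varepsilon_k$ with $t\ge1$. Then $q^\pi(x)\Delta(x)\le\min\{\Delta(x),(t\varepsilon_k)^{3/2}/\sqrt{\Delta(x)}\}$, so $\operatorname{gap}(\pi)\le t^{3/2}\varepsilon_k\alpha_k$.

The policies played by Algorithm 4 use only allowed pairs, and so does $b_k$. Hence they satisfy $\|\hat\Delta_k\|_\pi\lesssim\varepsilon_k/\gamma$. By Lemma C.1(b), the same holds for the policies $\pi_x$ of a regular run in phase $k+1$. By (9), all these policies have gap $\lesssim(K_k/\gamma)^{3/2}\varepsilon_k\alpha_k$.

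Block $k$ has $\lesssim JL/(\zeta^3\varepsilon_k)$ episodes. Using Lemma C.1(b) for the policies $\mu_x$, we obtain, for every outcome,
$$\text{regret of block }k\ \le\ L\gamma^{-2}\alpha_kK_k^{3/2}+L\varepsilon_k^{3/4}.\tag{19}$$
The second terms sum to at most $L$.

**Good phases.** Call $k$ *active* if $\gamma^6\le\Delta(x)/\varepsilon_k\le\gamma^{-6}$ for some pair $x$. There are $O(D\log D)$ active indices. Over the inactive indices, $\sum\alpha_k\le6D\gamma^3$. By (19), the good inactive blocks have total regret $O(L)$.

Now let $k$ be good and active. Lemma C.3(a) bounds the regret of Algorithm 4. For a regular run in phase $k+1$, Lemmas C.1(b) and C.3(b) give $\|\min\{\Delta,\hat\Delta_k\}\|_{\pi_x}\lesssim\varepsilon_k$. Hence $\operatorname{gap}(\pi_x)\lesssim\varepsilon_k$ by (9), and $\operatorname{gap}(\mu_x)\lesssim\zeta^{1/3}\varepsilon_k$. The run has $\lesssim L/(\zeta^{1/6}\varepsilon_k)$ episodes, so its regret is at most $L$.

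By (11), the total regret of all good blocks is therefore
$$O(L)+\sum_{k\text{ active}}O\big(HJL(1+\Phi_k)\big)=O(HDL\log^3D).\tag{20}$$

**The start.** Suppose the warm start succeeds. By Theorem 4.1 its regret is $O(S^2AH^2L\log^3D)$, and $\operatorname{gap}(b_0)\le\varepsilon_1^4$. A regular first run of Algorithm 3 then has $\lesssim L\varepsilon_1^{-3}$ episodes, each of gap $\lesssim\varepsilon_1^4$. Its regret is at most $L$.

**Failures.** Let $Z\ge0$ be all the regret not yet counted. It has three sources.

1. *A failed warm start.* This has probability $O(DN^2\delta')$. The warm start and the first run of Algorithm 3 together always use $\lesssim NL\gamma^{-24}$ episodes. The contribution to $\mathbb EZ$ is $\lesssim L\gamma^{-25}\delta'$.
2. *Irregular runs.* Since $w_k\ge\varepsilon_k^4$, run $k$ has $\lesssim L\varepsilon_k^{-3}$ episodes. By (5), it is irregular with probability $\lesssim\delta'\varepsilon_k^{12}$. The total contribution is $\lesssim L\delta'$.
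3. *Blocks whose phase is not good.* By (19), Cauchy–Schwarz and Lemmas C.2 and C.3, the contribution is at most
$$L\gamma^{-2}\sum_k\alpha_k\sqrt{\mathbb EK_k^3\cdot(J+2)\delta'}\lesssim L\gamma^{-3}\sqrt{\delta'}.$$

Since $L\sqrt{\delta'}\le4(\delta')^{1/4}=4(\delta\gamma)^{30}$, we have $\mathbb EZ\le\delta$. By Markov's inequality, $Z\le1$ with probability at least $1-\delta$.

Altogether,
$$\mathrm{Regret}(\infty)\le O(S^2AH^2L\log^3D)+Z.$$
By (20), the regret after the warm start is at most $O(SAH^2L\log^3D)+Z$. Since $L=O(\log(D/\delta))$, the theorem follows. ∎
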